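# The Sample Size for Selecting Prescriptive Variables When the Treatment Contrast Is Only Nearly Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized A-learning finds the variables in an optimal treatment rule without a correct baseline model, provided that the treatment contrast is exactly linear. We study how far this proviso can be relaxed. The contrast may differ from a linear function by a relative error $\rho<1$, which leaves the optimal rule unchanged. We consider a balanced trial with a bounded outcome, independent uniform covariates, and one marker whose coefficient is known. Of the other $p$ coefficients, at most $s\le p/2$ are nonzero. Their magnitudes are at least $\tau\le 1/(6s)$ and sum to at most $1/2$. We prove that, in the worst case, exact selection by any method needs a sample size of order at least
$$
\frac{\log p}{\tau^2}+\frac{\rho\log p}{\tau^3}+\frac{\rho^4 s}{\tau^3L^{3/2}},\qquad L=\log\Big(e+\frac{\rho^3s}{\log p}\Big).
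$$
For $\rho\le1/32$, a polynomial-time procedure that knows $s,\tau,\rho$ attains this bound with $L$ replaced by $\min(L,\rho^{-2})$. In that range the bound is therefore sharp up to constants, including the power $3/2$, whenever $\rho^2L$ is bounded.

**Keywords:** A-learning; Minimax lower bound; Model misspecification; Optimal treatment strategy; Variable selection

## 1 Introduction

An optimal treatment strategy gives each patient the treatment with the best expected outcome. Often it depends on only a few of the recorded covariates, the *prescriptive* variables. Knowing them tells a clinician what has to be measured before a decision is made.

Let $Y$ be the outcome, $A\in\{0,1\}$ a randomized treatment, and $(U,\mathbf X)$ the covariates, where $U$ is an established marker and $\mathbf X\in\mathbb R^p$ contains the candidate variables. Write
$$
E(Y\mid U,\mathbf X,A)=h(U,\mathbf X)+Af(U,\mathbf X).\tag{1.1}
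$$
The optimal rule treats when the contrast $f$ is positive. Lu, Zhang and Zeng [1] combined a quadratic A-learning loss with the adaptive LASSO and proved selection consistency for fixed $p$, without a correct model for the baseline $h$. A-learning was extended to large $p$ in [2]. These selection guarantees assume that $f$ is linear. For linear models, the usual sample size for finding coefficients of size $\tau$ is of order $\tau^{-2}\log p$ [3].

The target of selection depends only on the sign of $f$, so one may hope that approximate linearity is enough. The closest earlier work assumes a linear decision boundary without a linear regression function, and obtains nonstandard rates such as the cube-root rate [4]. Mukherjee, Banerjee and Ritov [5] found the Euclidean estimation rate for a sparse boundary up to a logarithmic factor, and showed how to select a superset of the active variables. Feng, Ning and Zhao [6] obtained nearly minimax Euclidean rates for individualized thresholds under smoothness assumptions, and tests for one coefficient were developed in [7]. A cubic threshold for support recovery appears in a different model in [8]. Thresholding an estimator with Euclidean error $(s\log p/n)^{1/3}$ gives exact selection from about $s\tau^{-3}\log p$ patients. These results do not say whether selection itself must pay the factor $s$, or how the cost changes as the contrast approaches linearity.

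In this article we answer both questions for uniform covariates when $f$ is within a relative error $\rho$ of a linear function. A similar condition is known in the bandit literature as gap-adjusted misspecification [9]. The linear-model sample size survives only while $\rho$ is at most of order $\tau$. For larger $\rho$, the cost is cubic in $1/\tau$. When $\rho^3s$ exceeds $\log p$, the cost also grows almost linearly in $s$, even if all but one of the prescriptive variables are named in advance. This last regime, with its logarithmic factor, is the main contribution.

The proofs borrow several ideas. The lower bound uses the second moment method for mixtures [10] and a hidden direction, as in [11]. The upper bound uses localization near a decision boundary [12], deconvolution and extrapolation from measurement error problems [13, 14], and a Poisson product estimator [15]. Logarithmic gains from polynomial approximation go back to [16]. Estimating a functional of a regression vector that cannot itself be estimated accurately is the theme of [17].

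Section 2 gives the framework, the two theorems and the algorithm. Section 3 contains examples and Section 4 a discussion. The proofs are in the Appendix.

## 2 Method

### 2.1 Framework

For $b\in\mathbb R^p$ let $t_b=U+b^T\mathbf X$. Throughout,
$$
1\le s\le p/2,\qquad 0<\tau\le 1/(6s),\qquad 0\le\rho<1 .
$$
We observe $n$ independent patients from (1.1) under the following conditions.

**(C1)** $(U,\mathbf X)$ is uniform on $[-1,1]^{p+1}$, $A$ is a fair coin independent of the covariates, and $|Y|\le4$.

**(C2)** The vector $\beta\in\mathbb R^p$ satisfies $\|\beta\|_1\le1/2$. Its support $S$ has at most $s$ elements, and $|\beta_j|\ge\tau$ for $j\in S$.

**(C3)** The remainder $R=f-t_\beta$ satisfies $|R|\le\rho|t_\beta|$.

The baseline is otherwise arbitrary, and $R$ need not be smooth. By (C3) the optimal rule is $I(U+\beta^T\mathbf X>0)$, a threshold for $U$ that is individualized by the variables in $S$. For $\rho=0$ this is a case of the model in [1]. Some bound on $\|\beta\|_1$ is unavoidable, because the outcome is bounded.

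Let $n^*=n^*(p,s,\tau,\rho)$ be the smallest $n$ for which some possibly randomized selector $\hat S$ has $P(\hat S=S)\ge3/4$ under every law satisfying (C1)–(C3). Put
$$
\Lambda=\rho^3s/\log p,\qquad L=\log(e+\Lambda).
$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean, and $b_T$ is $b$ with its coordinates outside $T$ set to zero.

### 2.2 Minimax properties

**Theorem 1.** For the model (C1)–(C3),
$$
n^*\ \ge\ c\left\{\frac{\log p}{\tau^2}+\frac{\rho\log p}{\tau^3}+\frac{\rho^4s}{\tau^3L^{3/2}}\right\}.
$$
This holds even if the baseline is known to be zero and $Y$ takes only two values.

**Theorem 2.** For the model (C1)–(C3) with $\rho\le1/32$,
$$
n^*\ \le\ C\left\{\frac{\log p}{\tau^2}+\frac{\rho\log p}{\tau^3}+\frac{\rho^4s}{\tau^3\min(L,\rho^{-2})^{3/2}}\right\}.
$$
The selector uses $s,\tau,\rho$ and a number of operations polynomial in $n$ and $p$.

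**Remark.** Let $\rho\le1/32$. The bounds agree up to constants when $\rho^2L=O(1)$, for instance when $\rho^2\log s=O(1)$ or $s=O(\log p)$. They always agree up to a factor $CL^{3/2}$. They also show that $n^*=O(\tau^{-2}\log p)$ if and only if $\rho=O(\tau)$. Theorem 1 applies to every larger model, such as one with an intercept, an unknown coefficient for $U$, or an unknown covariate law.

### 2.3 Computation and tuning

Let $Z=2(2A-1)Y$, so that $E(Z\mid U,\mathbf X)=f$. With a zero working baseline, the loss of [1] is proportional to $(Z-t_b)^2$. Its score, restricted to a band around the boundary of $b$, is
$$
\xi(b,w)=\frac3w\,(Z-t_b)\,I(|t_b|\le w)\,\mathbf X,\qquad \|b\|_1\le\tfrac12,\quad 0<w\le\tfrac12 .
$$
A *refit* at $(b,w)$ adds to $b$ the average of $\xi(b,w)$ over fresh patients. It returns the resulting vector $\tilde\beta$ and the set $T=\{j:|\tilde\beta_j|\ge\tau/2\}$.

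The remainder $R$ is harmless within distance about $\tau/\rho$ of the true boundary. A plug-in method would first locate the boundary to that accuracy. Our procedure locates it less accurately, which saves patients, and then builds signed weights that act on average like a narrow band around the true boundary.

- **Step 1.** Refit repeatedly, halving $w$ each time, to obtain a pilot estimate $b$.
- **Step 2.** Refit once more to obtain a candidate set $T$. If $\min(L,\rho^{-2})$ is below a fixed constant, return $T$.
- **Step 3.** From fresh patients, construct three independent copies of the weight $\hat W$ defined by (A.8) and (A.9).
- **Step 4.** For each copy and each $j$, estimate $b_j+3E\{(Z-t_b)X_j\hat W\}$ by a median of means. Select $j$ if the median of the three estimates has magnitude at least $\tau/2$.

The widths and sample sizes are specified in the proof of Theorem 2.

## 3 Examples

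### 3.1 A low-dimensional example

An arbitrarily small fixed $\rho>0$ destroys the selection consistency of the estimator in [1]. Take $\beta=0$ and $f=U+\rho|U|X_1$, so that the optimal rule is $I(U>0)$. Fix $p$ and use the constant or linear working baseline.

The unpenalized estimator converges to the least squares projection of $f$ on $(1,U,\mathbf X)$, in which $X_1$ has coefficient $\rho/2$. If the tuning parameter tends to zero, as [1] requires, the adaptive penalty at this limit tends to zero in probability. The loss is a strongly convex quadratic, so the penalized estimator has the same limit. It therefore selects $X_1$ with probability tending to one.

### 3.2 A high-dimensional example

Let $s=\lfloor1/(6\tau)\rfloor$, $p=s^2$ and $\rho=\tau^a$, with $a>0$ fixed and $\tau\to0$. The two theorems give the following orders, with constants depending on $a$.

| Exponent | Order of $n^*$ |
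|---|---|
| $a\ge1$ | $\tau^{-2}\log(1/\tau)$ |
| $1/3\le a\le1$ | $\tau^{a-3}\log(1/\tau)$ |
| $0<a<1/3$ | $\tau^{4a-4}\{\log(1/\tau)\}^{-3/2}$ |

Thus a relative error that tends to zero, and changes no patient's optimal treatment, can nearly square the required sample size.

## 4 Discussion

In this model the baseline and the contrast behave very differently. An unknown bounded baseline does not affect the order of either bound. A relative error in the contrast is costly for every method once it is much larger than $\tau$.

Theorem 2 serves mainly to show that the lower bound is sharp. It uses the known covariate law and the known coefficient of $U$, and we make no claim about its numerical performance. For fixed $\rho$ and $s/\log p\to\infty$, we have not determined the power of the logarithm. Correlated covariates and adaptation to unknown $s,\tau,\rho$ also remain open.

## References

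1. Lu W, Zhang HH, Zeng D. Variable selection for optimal treatment decision. Statistical Methods in Medical Research. 2013; 22:493–504.
2. Shi C, Fan A, Song R, Lu W. High-dimensional A-learning for optimal dynamic treatment regimes. Annals of Statistics. 2018; 46:925–957.
3. Wainwright MJ. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. IEEE Transactions on Information Theory. 2009; 55:5728–5741.
4. Kim J, Pollard D. Cube root asymptotics. Annals of Statistics. 1990; 18:191–219.
5. Mukherjee D, Banerjee M, Ritov Y. Optimal linear discriminators for the discrete choice model in growing dimensions. arXiv:1903.10063.
6. Feng H, Ning Y, Zhao J. Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. arXiv:1905.10888.
7. Feng H, Duan J, Ning Y, Zhao J. Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. arXiv:2108.04306.
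8. Song Z. Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.
9. Liu C, Yin M, Wang YX. No-regret linear bandits beyond realizability. Conference on Uncertainty in Artificial Intelligence. 2023.
10. Ingster YI, Suslina IA. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer; 2003.
11. Diakonikolas I, Kane DM, Stewart A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. IEEE Symposium on Foundations of Computer Science. 2017.
12. Balcan MF, Broder A, Zhang T. Margin based active learning. Conference on Learning Theory. 2007.
13. Stefanski LA, Carroll RJ. Deconvoluting kernel density estimators. Statistics. 1990; 21:169–184.
14. Cook JR, Stefanski LA. Simulation-extrapolation estimation in parametric measurement error models. Journal of the American Statistical Association. 1994; 89:1314–1328.
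15. Beskos A, Papaspiliopoulos O, Roberts GO, Fearnhead P. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. Journal of the Royal Statistical Society, Series B. 2006; 68:333–382.
16. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields. 1999; 113:221–253.
17. Kong W, Valiant G. Estimating learnability in the sublinear data regime. Advances in Neural Information Processing Systems. 2018.
18. Lugosi G, Mendelson S. Mean estimation and regression under heavy-tailed distributions: a survey. Foundations of Computational Mathematics. 2019; 19:1145–1190.

## Appendix

### Proof of Theorem 1

Let $P[f]$ be the law of one patient when $Y\in\{-4,4\}$ has conditional mean $Af$. Its density with respect to $P[0]$ is $1+AYf/16$, which is affine in $f$. If $|g|\le3$, then
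$$
\chi^2(P[f],P[g])=\frac12E\frac{(f-g)^2}{16-g^2}\le\frac{E(f-g)^2}{14}.\tag{A.1}
$$
We also use the following fact. If $E_1,\dots,E_M$ are disjoint events with $Q_j(E_j)\ge3/4$, then for any dominating probability measure $Q_0$,
$$
\max_j\int(dQ_j/dQ_0)^2\,dQ_0\ge 9M/16.\tag{A.2}
$$
Indeed, $Q_0(E_j)\le1/M$ for some $j$, and the Cauchy–Schwarz inequality applies.

**The first two terms.** For $1\le j\le p$, let $\beta$ have the single nonzero entry $\beta_j=\tau$, and put
$$
f_j=U+\tau X_j\,I(\rho|U+\tau X_j|<\tau).
$$
Condition (C3) holds, and $E(f_j-U)^2\le\tau^2\min(1,\tau/\rho)$. Apply (A.1) and (A.2) with $Q_j=P[f_j]^n$ and $Q_0=P[U]^n$. A successful selector must satisfy
$$
n\tau^2\min(1,\tau/\rho)\ge\log(9p/16)\ge c\log p .
$$
This gives the first two terms. The third term is at most $\Lambda$ times the second. We may therefore assume that $\Lambda$ exceeds a large absolute constant, in which case $\rho^3s$, $s$ and $p$ are also large.

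**Construction for the third term.** Put
$$
d=s-1,\qquad m=\lfloor\rho/(16\tau)\rfloor,\qquad \delta=\sqrt L/m,\qquad a=\delta/\sqrt d .
$$
Since $\rho/\tau\ge6\rho s$, we have $m\ge\rho/(32\tau)$. For large $\Lambda$ we also have $\rho^2d\ge\Lambda(\log p)/2\ge1024L$. Hence $a\le\tau$ and $ma\le1/4$.

For $v\in\{-1,1\}^d$ and $j\in\{s,\dots,p\}$, let $\beta^{v,j}$ have entries $2\tau+av_k$ for $k\le d$, entry $\tau$ at $j$, and zeros elsewhere. It satisfies (C2). Write
$$
u=U+2\tau\sum_{k\le d}X_k,\qquad z_v=a\sum_{k\le d}v_kX_k,\qquad t=t_{\beta^{v,j}}=u+z_v+\tau X_j .
$$
Let $\phi(y)=m^{-1}\sum_{l=m+1}^{2m}\cos(\pi ly)$, and define
$$
F_v=z_v\,I\{|u+z_v|<\tau+2|z_v|/\rho\},\qquad \Delta_{v,j}=\tau X_j\,\phi(t),\qquad f_{v,j}=u+F_v+\Delta_{v,j}.
$$
Where $F_v\ne z_v$ we have $|t|\ge2|z_v|/\rho$. Thus $|F_v-z_v|\le\rho|t|/2$ everywhere. Since $\phi(0)=1$ and $|\phi'|\le2\pi m$, we also have $|\Delta_{v,j}-\tau X_j|\le2\pi m\tau|t|\le\rho|t|/2$. Hence $f_{v,j}$ satisfies (C3).

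Note that $|u|$ and $|u+F_v|$ are at most $3/2$. Integrating over $U$ first, and using $Ez_v^4\le\delta^4$ and $\tau\le\delta$, we get
$$
EF_v^2\le E\{z_v^2(\tau+2|z_v|/\rho)\}\le3\delta^3/\rho.\tag{A.3}
$$

Let $H$ be the Hamming distance between $v$ and $v'$, and call the pair *close* if $H<d/4$. Since $U$ runs over a full period of $\phi$,
$$
E\Delta_{v,j}\Delta_{v',j}=\frac{\tau^2}{6m^2}\sum_{l=m+1}^{2m}E\cos\{\pi l(z_v-z_{v'})\}
=\frac{\tau^2}{6m^2}\sum_{l=m+1}^{2m}\left(\frac{\sin 2\pi la}{2\pi la}\right)^{H}.
$$
On $[0,\pi]$ we have $0\le\sin y/y\le e^{-y^2/6}$. Because $m^2a^2d=L$, it follows that
$$
0\le E\Delta_{v,j}\Delta_{v',j}\le
\begin{cases}\tau^2/m&\text{for all pairs},\\ \tau^2e^{-L}/m&\text{for pairs that are not close.}\end{cases}\tag{A.4}
$$

**Splitting the experiment.** Since $P[f]$ is affine in $f$,
$$
P[f_{v,j}]=\tfrac12P[2u+2F_v]+\tfrac12P[2\Delta_{v,j}].
$$
A trial of size $n$ can therefore be simulated by coin tossing from two independent samples of size $n$, one from each component. The law of the first sample does not depend on $j$. With $v$ uniform, put
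$$
Q_j=E_v\{P[2u+2F_v]^n\otimes P[2\Delta_{v,j}]^n\},\qquad Q_0=E_v\{P[2u+2F_v]^n\}\otimes P[0]^n .
$$
A successful selector identifies $j$ under $Q_j$ with probability at least $3/4$.

Suppose that one exists with $n\le\rho s/(48\delta^3)$. Let $v,v'$ be independent draws from the posterior given the first sample. Integrating over the second sample gives
$$
\int(dQ_j/dQ_0)^2\,dQ_0=\mathbb E\left(1+\tfrac18E\Delta_{v,j}\Delta_{v',j}\right)^n,\tag{A.5}
$$
where $\mathbb E$ averages over the first sample and the two draws.

**Posterior draws are rarely close.** Let $\ell_v$ be the likelihood ratio of the first sample with respect to $Q=P[2u]^n$, and let $\bar\ell=E_v\ell_v$. By (A.1) and (A.3), $\int\ell_v^2\,dQ\le e^{n\delta^3/\rho}\le e^{s/48}$. Let $\psi\in[0,1]$ be the posterior probability of a close pair. By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of all pairs are close. Hence
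$$
(\mathbb E\psi)^2=\Big(\int\psi\bar\ell\,dQ\Big)^2\le\int\psi\bar\ell^{\,2}\,dQ=4^{-d}\sum_{(v,v')\text{ close}}\int\ell_v\ell_{v'}\,dQ\le e^{-d/8+s/48}.
$$
Since $\tau\le\rho/m$ and $m\delta\ge1$, we have $n\tau^2/m\le\rho^3s/48$. By (A.4), the quantity (A.5) is then at most
$$
\exp(\rho^3se^{-L}/48)+\exp(s/48+s/96-d/16)\le p^{1/48}+1 .
$$
There are more than $p/2$ values of $j$ and $p$ is large, so this contradicts (A.2). Therefore
$$
n^*>\frac{\rho s}{48\delta^3}\ge \frac{c\rho^4s}{\tau^3L^{3/2}}.\qquad\square
$$

### Proof of Theorem 2

Each stage uses fresh patients and is analyzed conditionally on the earlier stages.

**Lemma 1.** Let $\|b\|_1\le1/2$, $0<w\le1/2$ and $B=\rho(w+\|\beta-b\|)$.

(i) $\|E\xi(b,w)-(\beta-b)\|\le B$ and $E\{\xi(b,w)\xi(b,w)^T\}\preceq(C/w)I_p$.

(ii) Let $0<\alpha<1/2$. With probability at least $1-\alpha$, a refit with $n'\ge C\log(p/\alpha)/(w\tau^2)$ patients satisfies $\|\beta_{T^c}\|\le4B$ and $|T\triangle S|\le16B^2/\tau^2$.

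(iii) If also $n'\ge Cs/(\alpha w\delta^2)$ for some $\delta>0$, then $\|\tilde\beta_T-\beta\|\le4B+\delta/2$ with probability at least $1-2\alpha$.

*Proof.* The band $\{|t_b|\le w\}$ has probability $w$ given any value of $\mathbf X$. Conditionally on the band, $t_b$ and $\mathbf X$ are independent and uniform. Hence $E\xi=\beta-b+3E(R\mathbf X\mid\text{band})$. The functions $\sqrt3X_j$ are orthonormal, so Bessel's inequality bounds the squared norm of the last term by
$$
3\rho^2E(t_\beta^2\mid\text{band})=\rho^2(w^2+\|\beta-b\|^2)\le B^2.
$$
The second claim of (i) follows from $|Z-t_b|\le10$.

Write $\tilde\beta-\beta=a+\nu$, where $a$ is the bias, so that $\|a\|\le B$. Bernstein's inequality and a union bound give $\|\nu\|_\infty\le\tau/4$ with probability at least $1-\alpha$. On that event,
$$
|a_j|\ge|\tilde\beta_j|/2\ge\tau/4\quad(j\in T\setminus S),\qquad |a_j|\ge|\beta_j|/4\ge\tau/4\quad(j\in S\setminus T).
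$$
This proves (ii), and also shows that $\|\tilde\beta_T-\beta\|\le4B+\|\nu_S\|$. Since $E\|\nu_S\|^2\le Cs/(n'w)$, Markov's inequality gives (iii). $\square$

**Lemma 2.** Let $\rho\le1/32$ and $\delta>0$. From $C(1+\rho/\delta)(s/\delta^2+\tau^{-2}\log p)$ patients one can compute $b$ such that $\|b\|_1\le1/2$ and, with probability at least $0.99$, $\|b-\beta\|\le\delta$.

*Proof.* Let $J$ be the least $l\ge1$ with $16\rho2^{-l}\le\delta$. Start from $b^0=0$. At step $l\le J$, refit at $(b^{l-1},2^{-l})$, with the sample size of Lemma 1(iii) for $\alpha_l=2^{-(J-l)/2}/800$. Let $b^l$ be the Euclidean projection of $\tilde\beta_T$ on the $\ell_1$ ball of radius $1/2$. The projection does not increase the distance to $\beta$.

Suppose that $\|b^{l-1}-\beta\|\le2^{-l}$, as is true for $l=1$. A successful step gives $\|b^l-\beta\|\le8\rho2^{-l}+\delta/2$. For $l<J$ this is at most $16\rho2^{-l}\le2^{-l-1}$, and for $l=J$ it is at most $\delta$. The failure probabilities sum to less than $0.01$. The total sample size follows from $\sum_l2^l/\alpha_l\le C2^J\le C(1+\rho/\delta)$. $\square$

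Put $K=c_0\min(L,\rho^{-2})$, where the small absolute constant $c_0\le1$ is fixed at the end of the proof.

**The case $K<256$.** Let $w=\min\{1/2,\tau/(10\rho)\}$. Obtain $\|b-\beta\|\le w$ from Lemma 2, or take $b=0$ if $w=1/2$. A refit at $(b,w)$ has $B\le\tau/5$, so Lemma 1(ii) with $\alpha=0.01$ gives $T=S$. The number of patients used is at most
$$
C\{\tau^{-2}\log p+\rho\tau^{-3}\log p+\rho^2s\tau^{-2}+\rho^4s\tau^{-3}\}.
$$
The third term can be dropped, because $2\rho^2s/\tau^2\le s/\tau+\rho^4s/\tau^3$ and $s/\tau\le\tau^{-2}$. Since $\min(L,\rho^{-2})<256/c_0$, this proves the theorem in this case.

From now on $K\ge256$. For small $c_0$ this implies $s\ge\Lambda\ge e^L/2$ and $\rho^3s\ge1$. For a small absolute constant $\eta\le1/8$, put
$$
r=\eta\tau/\rho,\qquad\delta=r\sqrt K,\qquad m=\lceil1/r\rceil,\qquad n_0=\rho s/\delta^3 .
$$
Since $\rho\sqrt K\le1$, we have $\rho\delta\le r$ and $\delta/\rho\le\eta\tau/\rho^3\le\eta s\tau\le1/2$. Also $m^2\delta^2\le4K$.

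**Pilot and screening.** Apply Lemma 2 with accuracy $\delta/2$, and then refit with $w=r/\rho$ and $\alpha=0.01$. This uses at most $C(n_0+\rho\tau^{-3}\log p)$ patients. The refit has $B\le2r$. Thus, with probability at least $0.98$,
$$
\|\beta_{T^c}\|\le8r\le\delta/2,\qquad |T|\le s+64\eta^2/\rho^2\le2s.
$$
Condition on this event, replace $b$ by $b_T$, and put $\gamma=\beta-b$. Then $\|\gamma\|\le\delta$ and $\|\gamma_{T^c}\|\le8r$.

**A path of scores.** Let $J$ now be the least $l\ge1$ with $2^{-l}\delta\le r$. Put $\xi_0=0$ and $\xi_l=\xi(b,2^{-l}\delta/\rho)_T$ for $1\le l\le J$. For complex $\lambda$ define
$$
\zeta(\lambda)=\sum_{l=1}^J\lambda^l(\xi_l-\xi_{l-1}),\qquad\mu(\lambda)=E\zeta(\lambda),\qquad\Sigma(\lambda)=E\{\zeta(\lambda)\zeta(\lambda)^*\}/n_0 .
$$
Lemma 1(i) and $\rho\delta\le r$ give $\|E\xi_l-\gamma_T\|\le3\cdot2^{-l}\delta$ and $E\xi_l\xi_l^T\preceq C2^l(\rho/\delta)I_p$ for $0\le l\le J$. Summing geometric series, with Minkowski's inequality for the last bound, yields
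$$
\|\mu(1)-\gamma\|\le11r,\qquad \sup_{|\lambda|\le3/2}\|\mu(\lambda)-\gamma\|\le C\delta,\qquad\sup_{|\lambda|=1/2}\|\Sigma(\lambda)\|_{\rm op}\le C\delta^2/s.\tag{A.6}
$$
So the bias is small at $\lambda=1$ and the noise is small on $|\lambda|=1/2$. We will extrapolate from that circle to $\lambda=1$.

**The kernel.** Let
$$
k(t)=\frac{3}{2m^3+m}\left\{\frac{\sin(\pi mt/2)}{\sin(\pi t/2)}\right\}^4
$$
be the Jackson kernel, a trigonometric polynomial with period $2$ and mean $1$. Let $|t|_*$ be the distance from $t$ to $2\mathbb Z$. At $t+iy$, the ratio in braces has modulus at most $e^{\pi m|y|/2}\min(m,1/|t|_*)$. This proves the case $q=0$ of
$$
|k^{(q)}(t+iy)|\le(Cm)^{q+1}e^{Cm|y|}(1+m|t|_*)^{-4}.\tag{A.7}
$$
The case $q\ge1$ follows from Cauchy's estimate on a circle of radius $q/m$.

**The weights.** Draw $N\sim\text{Poisson}(n_0)$, and let $\zeta_1,\dots,\zeta_N$ be the score paths of $N$ fresh patients. With $\partial$ denoting differentiation of $k$, put
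$$
\hat W_\lambda(U,\mathbf X)=\Big[\prod_{l=1}^N\big\{1+n_0^{-1}\zeta_l(\lambda)^T\mathbf X\,\partial\big\}k\Big](t_b).\tag{A.8}
$$
For an integer $D$ chosen below, let $\mathcal EF$ be the sum of the Taylor coefficients at $0$ of an entire function $F(\lambda)$, up to degree $D$. Define
$$
\hat W=\mathcal E\hat W_\lambda.\tag{A.9}
$$
This weight is real. Its average over $U$ equals $1$ for every $\mathbf X$, because the derivatives of $k$ have mean zero. By Cauchy's formula, $\mathcal E$ is integration against a measure on $|\lambda|=1/2$ of total variation at most $2^{D+1}$, and
$$
|\mathcal EF-F(1)|\le2(2/3)^D\max_{|\lambda|=3/2}|F(\lambda)|.\tag{A.10}
$$

Write $\mathbb E$ for expectation over the Poisson sample, and suppress $\lambda$. For real $\omega$, the operator in (A.8) multiplies $e^{i\omega t}$ by $\Phi_\omega(x)=\prod_l(1+i\omega\zeta_l^Tx/n_0)$. The Poisson generating function gives
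$$
\mathbb E\Phi_\omega(x)=e^{i\omega\mu^Tx},\qquad
\mathbb E\,\Phi_\omega(x)\overline{\Phi_{\omega'}(x')}=e^{i\omega\mu^Tx}\;\overline{e^{i\omega'\mu^Tx'}}\;e^{\omega\omega'x^T\Sigma x'} .
$$
Consider two covariate values $(U,x)$ and $(U',x')$, with indices $t_b$ and $t_b'$. Expanding the last exponential and summing over the frequencies of $k$, we obtain $\mathbb E\hat W_\lambda(U,x)=k(t_b+\mu^Tx)$ and
$$
\mathbb E\,\hat W_\lambda(U,x)\overline{\hat W_\lambda(U',x')}=\sum_{q\ge0}\frac{(x^T\Sigma x')^q}{q!}\,k^{(q)}(t_b+\mu^Tx)\,\overline{k^{(q)}(t_b'+\mu^Tx')}.\tag{A.11}
$$

Given $\hat W$, the quantity estimated in Step 4 is $\theta_j=b_j+3E\{(Z-t_b)X_j\hat W\}$. Since $E(Z-t_b\mid U,\mathbf X)=\gamma^T\mathbf X+R$ and $\hat W$ averages to one over $U$,
$$
\theta_j=\beta_j+\mathcal EH_j+\mathcal EV_j,\tag{A.12}
$$
where
$$
H_j(\lambda)=3E\{X_jR\,\mathbb E\hat W_\lambda\},\qquad V_j(\lambda)=3E\{X_jR(\hat W_\lambda-\mathbb E\hat W_\lambda)\}.
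$$
Both functions are entire in $\lambda$.

**The bias.** Put $y(x)=(\mu-\gamma)^Tx$, so that $t_b+\mu^Tx=t_\beta+y(x)$. Since $|t_\beta|\le3/2$,
$$
|R|\le3\rho|t_\beta|_*\le3\rho\{|t_\beta+\operatorname{Re}y|_*+|y|\}.
$$
Combining this with (A.7) and integrating over $U$ gives
$$
\big|E\{Rk^{(q)}(t_\beta+y)\mid\mathbf X=x\}\big|\le(Cm)^qg(x),\qquad g(x)=C\rho r\,e^{Cm|y(x)|}.\tag{A.13}
$$
Hoeffding's lemma gives $Ee^{a|y(\mathbf X)|}\le4\exp(a^2\|\mu-\gamma\|^2)$ for $a>0$. By (A.6), $Eg^2\le\tau^2e^{CK}$ for $|\lambda|\le3/2$. At $\lambda=1$ we have the better bound $Eg\le C\rho r=C\eta\tau$, with $C$ independent of $\eta$.

Now $|H_j|\le3Eg$. Fix $\eta$ so that $|H_j(1)|\le\tau/16$. Then take $D=\lceil C_1K\rceil$ with $C_1$ a large absolute constant. By (A.10),
$$
\max_j|\mathcal EH_j|\le\tau/8.\tag{A.14}
$$

**The fluctuation.** Let $|\lambda|=1/2$. The matrix $\Sigma$ is supported on $T\times T$, and $|T|\le2s$. Hence (A.6) gives $m^2|x^T\Sigma x'|\le CK$ on the cube, and $m^2\|\Sigma\|_F\le CK/\sqrt s$.

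Let $\Gamma(x,x')$ be the covariance kernel of the random function $x\mapsto E(R\hat W_\lambda\mid\mathbf X=x)$. It arises from the terms $q\ge1$ of (A.11). By (A.13),
$$
|\Gamma(x,x')|\le g(x)g(x')\big\{e^{Cm^2|x^T\Sigma x'|}-1\big\}\le e^{CK}g(x)g(x')\,m^2|x^T\Sigma x'| .
$$
Let $\mathbf X'$ be an independent copy of $\mathbf X$, so that $E|\mathbf X^T\Sigma\mathbf X'|^2=\|\Sigma\|_F^2/9$. The Cauchy–Schwarz and Bessel inequalities give, respectively,
$$
\mathbb E|V_j|^2\le9E|\Gamma(\mathbf X,\mathbf X')|\le\frac{\tau^2e^{CK}}{\sqrt s},\qquad\sum_{j=1}^p\mathbb E|V_j|^2\le3E\Gamma(\mathbf X,\mathbf X)\le\tau^2e^{CK}.
$$
By Minkowski's inequality and $2^{D+1}\le e^{CK}$, both bounds hold for $\mathcal EV_j$ with a larger $C$.

Let $\pi_j$ be the probability that $|\mathcal EV_j|>\tau/8$. Take three independent copies of $\hat W$. By Chebyshev's inequality, the probability that this event occurs in at least two copies for some $j$ is at most
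$$
3\sum_j\pi_j^2\le3\Big(\max_j\pi_j\Big)\sum_j\pi_j\le e^{CK}/\sqrt s.\tag{A.15}
$$

**The final sample.** By (A.7), (A.11) and Minkowski's inequality, $\mathbb EE\hat W^2\le me^{CK}$. By Markov's inequality, with probability at least $0.98$, all three weights have $E\hat W^2\le me^{CK}$ for a larger $C$, and the three Poisson counts sum to at most $300n_0$. If the counts are larger, the procedure stops and fails.

For $n'\ge C\log(1/\alpha)$ independent copies of a variable with variance $\sigma^2$, the median-of-means estimator has error at most $C\sigma\{\log(1/\alpha)/n'\}^{1/2}$ with probability at least $1-\alpha$ [18]. Apply this with $\alpha=1/(300p)$. With probability at least $0.99$, all $3p$ values $\theta_j$ are then estimated to within $\tau/8$ from at most
$$
e^{CK}\rho\tau^{-3}\log p=\frac{e^{CK}}{\Lambda}\cdot\frac{\rho^4s}{\tau^3}\tag{A.16}
$$
patients.

The constants in (A.15) and (A.16) do not depend on $c_0$. We have $256\le K\le c_0L$ and $s\ge\Lambda\ge e^L/2$. We can therefore fix $c_0$ so that (A.15) is at most $0.01$ and (A.16) is at most $\rho^4s/(\tau^3K^{3/2})$.

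By (A.12) and (A.14), with probability at least $0.94$, for every $j$ at least two of the three estimates lie within $3\tau/8$ of $\beta_j$. So does their median, and thresholding at $\tau/2$ returns $S$. Since $n_0=\eta^{-3}\rho^4s/(\tau^3K^{3/2})$, the total sample size is as claimed.

Finally, $\hat W$ is evaluated by multiplying $N$ polynomials in $(\lambda,\partial)$ and discarding the terms of degree above $D$ in $\lambda$. The remaining terms have degree at most $D$ in $\partial$, and $k$ has $O(m)$ frequencies. All other stages consist of averages, medians and projections on an $\ell_1$ ball. The number of operations is therefore polynomial in $n$ and $p$. $\square$
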